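\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mae}{\mathrm{MAE}}
\newcommand{\gmix}{\gamma^{\mathrm{mix}}}
\newcommand{\gdet}{\gamma^{\mathrm{det}}}
\newcommand{\pmix}{\phi_{\mathrm{mix}}}
\newcommand{\pdet}{\phi_{\mathrm{det}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PF}{\textsc{PF}}
\newcommand{\ERM}{\textsc{ERM}}
\newcommand{\BeFair}{\textsc{BeFair}}
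\DeclareMathOperator{\sgn}{sgn}

\title{How Fair Can Linear Classifiers Be?\\ Tight Best-effort Bounds for Linearly Separable Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-effort fairness \citep{KJWCM} asks that a classifier make, on each group, at most $\gamma$ more errors than the best classifier for that group. Experiments suggest that much stronger guarantees become available when arbitrary groups are replaced by linearly separable ones. We determine how small $\gamma$ can be, in the worst case over data sets of $n$ points with binary labels, when the groups are linearly separable and the learner outputs a linear classifier or a mixture of linear classifiers.

For mixtures, $\gamma=n/4$ is attainable for all subsets at once, and we show that $n/4-1$ can be necessary for two halfplanes. More generally, consider any guarantee that depends only on a group's relative size and, monotonically, on its optimal accuracy. If it is attainable for linear groups in every dimension, then it is attainable for all groups and all hypothesis classes closed under complement. Bounded precision helps only slightly: with $B$-bit integer features in any fixed dimension $d\ge4$, the optimal $\gamma/n$ is $1/4-\Theta(B^{-4})$.

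For a single linear classifier, linear groups do help: the worst-case $\gamma/n$, taken over all dimensions, drops from $1/2$ to exactly $3/8$. For both kinds of learner we also find the exact worst case, in unrestricted dimension, as a function of the optimal overall error rate.
\end{abstract}

\section{Introduction}

A classifier that is accurate on average can still fail badly on part of the population. Protecting against this is difficult for two reasons. The groups that need protection are often unknown, and some groups are harder to classify than others. \citet{KJWCM} addressed both with \emph{best-effort fairness}, under which each group in a large class is promised an accuracy related to that of its own best classifier.

They studied two classes of groups. When every subset of the data is a group, their Proportional Fairness (\PF) classifier gives each perfectly classifiable group an accuracy at least equal to its share of the data. They attributed the weakness of this guarantee to the complexity of arbitrary subsets, and so turned to linearly separable groups. For these, their \BeFair{} method seeks a mixture of linear classifiers whose number of errors on each group is within an additive term $\gamma$ of the optimum for that group. It reaches small values of $\gamma$ on benchmark data, but no theorem says for which $\gamma$ the problem is feasible.

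The lower bound of \citet{KJWCM} does not settle this, because its hypothesis class consists of just one classifier and its complement. In the linear setting, groups and classifiers are built from the same features. A feature that is added to define a hard group is also handed to the learner, who can combine it with all the others. The next example shows how to make such combinations useless.

\begin{example}\label{ex:plane}
For each level $t=1,\dots,K$, place four points at $(\pm9^t,\pm81^t)$, and label each by the product of the signs of its coordinates (Table~\ref{tab:example}). Each of the groups $\{x_1>0\}$ and $\{x_1<0\}$ has a perfect linear classifier. On any one level, a line can classify three of the four points correctly. However, the three terms of $\theta_0+\theta_1x_1+\theta_2x_2$ grow at different rates, so on all but two levels a single term decides the sign. On each such level exactly two points are misclassified. Every mixture of linear classifiers is therefore hardly better than a coin toss on one of the two groups.
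\end{example}

\begin{table}[ht]
\centering\small
\begin{tabular}{c|rrrr}
$x_1$ & $9^t$ & $9^t$ & $-9^t$ & $-9^t$\\
$x_2$ & $81^t$ & $-81^t$ & $81^t$ & $-81^t$\\\hline
$y$ & $1$ & $-1$ & $-1$ & $1$
\end{tabular}
\caption{One level of Example~\ref{ex:plane}. Each of $\pm1$, $\pm\sgn x_1$ and $\pm\sgn x_2$ makes two errors on it.}
\label{tab:example}
\end{table}

The example concerns one particular guarantee, so we first ask (Section~\ref{sec:mix}): \emph{is there any best-effort guarantee that mixtures can always give to linear groups, but not to arbitrary groups?} For a general family of guarantees, and with no restriction on the dimension, the answer is no.

\citet{KJWCM} close by asking about deterministic classifiers. We therefore ask next (Section~\ref{sec:det}): \emph{what can a single linear classifier guarantee?} Here the shared features work in the learner's favor, and the answer is $3n/8$ on $n$ points. Finally, Example~\ref{ex:plane} uses very large numbers. \emph{How much can be gained when the features have bounded precision?} Section~\ref{sec:bits} gives the order of the gain in every fixed dimension $d\ge4$. The proofs are in the Appendix.

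\subsection{Related literature}

The closest work is that of \citet{KJWCM}, whose model we use. Their guarantee for \PF{} is the \emph{average fair share} property of the Nash product rule \citep{ABM}, and the upper bound $n/4$ below is a direct consequence of it. Fairness over rich classes of groups was studied earlier by \citet{KNRW}, for notions based on parity.

Competing with the best hypothesis on every group is now usually called \emph{multi-group learning} \citep{BL,RY,TH,GKR}. In that literature, groups are defined by features and the learner may leave the hypothesis class, for instance by returning a decision list that tests group membership. The excess error can then be made arbitrarily small. Recent work concerns the statistical and computational cost of doing so \citep{ADHL,BDH,Oko}. It is well known that no single hypothesis need be good for all groups \citep{TH}, and \citet{Oko} observes that a multi-group learner must compete with classifiers that follow $h$ on a group and $-h$ on its complement. The labels in Example~\ref{ex:plane} have this form. We are not aware of earlier work that determines how much is lost by staying with linear classifiers or their mixtures. This loss persists with unlimited data and computation.

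Several of our tools are classical. The difficulty of representing a Boolean combination of two halfspaces by a single threshold goes back to \citet{MP}; see also \citet{She}. Separating scales so that one term of a sum dominates is standard in threshold logic, and appears as \emph{lopsidedness} in the theory of amoebas \citep{Pur}. The region in Lemma~\ref{lem:triangle} is the amoeba of a line, whose area is computed by \citet{Pas}. The total weight in Lemma~\ref{lem:stability} is the variation with respect to halfspaces \citep{Bar}, and the step from small weight to large correlation is the discriminator argument of \citet{HMPST}.

\subsection{Our model and results}\label{sec:model}

An \emph{instance} consists of a set $\NN$ of $n$ data points with labels $y_i\in\{\pm1\}$, a nonempty class $\HH$ of classifiers $h:\NN\to\{\pm1\}$, and a class $\GG$ of subsets of $\NN$, called groups. As in \citet{KJWCM}, we always assume that $\HH$ is closed under the complement $h\mapsto-h$. We write $\Delta(\HH)$ for the randomized classifiers, or \emph{mixtures}, over $\HH$. Let $u_i(h)$ be the probability that $h\in\Delta(\HH)$ is correct on $i$, and put
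\[
\err_g(h)=\sum_{i\in g}\bigl(1-u_i(h)\bigr),\qquad u_g(h)=\frac1{|g|}\sum_{i\in g}u_i(h)\quad(g\ne\emptyset).
\]
Let $h_g^*\in\HH$ minimize $\err_g$. The group $g$ is \emph{perfectly classifiable} if $\err_g(h_g^*)=0$. We call $h^*_\NN$ the \ERM{} classifier, and $\eta=\err_\NN(h^*_\NN)/n\le1/2$ the \emph{optimal error rate}.

For $\delta\ge1$, the maximum additive error of $h$ is
\[
\mae_\delta(h)=\max_{g\in\GG}\ \bigl[\err_g(h)-\delta\cdot\err_g(h_g^*)\bigr].
\]
We study its normalized minima over mixtures and over single classifiers:
\[
\gmix_\delta=\frac1n\min_{h\in\Delta(\HH)}\mae_\delta(h),\qquad
\gdet_\delta=\frac1n\min_{h\in\HH}\mae_\delta(h).
\]
The problem $\delta$-\BeFair$(\gamma)$ of \citet{KJWCM} is feasible exactly when $\gamma\ge n\gmix_\delta$. We prove upper bounds for $\delta=1$, and lower bounds using only perfectly classifiable groups. All of our bounds therefore hold for every $\delta\ge1$.

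In a \emph{linear instance} in $\R^d$, each point has a feature vector $x_i\in\R^d$, with repetitions allowed. The class $\HH$ consists of the classifiers $\sgn(\theta_0+\theta\cdot x)$ whose defining function vanishes at no data point. The groups are the sets on which such a classifier equals $1$. Linearly separable groups are called \emph{linear groups} for short.

Table~\ref{tab:results} gives the worst-case values. Its bottom-left entry is immediate: if all subsets are groups, then the errors of $h\in\HH$ form a group on which $-h$ is perfect, so $\gdet_\delta=\eta$. The other entries are Theorems~\ref{thm:curve} and~\ref{thm:det}. Theorem~\ref{thm:transfer} explains why the two entries in the top row coincide.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
 & All groups, any $\HH$ & Linear instances, any dimension\\\hline
Mixture & $\min\{\eta,\frac12\sqrt{\eta(1-\eta)}\}\quad[\,1/4\,]$ & $\min\{\eta,\frac12\sqrt{\eta(1-\eta)}\}\quad[\,1/4\,]$\\\hline
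Single classifier & $\eta\quad[\,1/2\,]$ & $\min\{\eta,\frac34-\eta\}\quad[\,3/8\,]$\\\hline
\end{tabular}
\caption{The worst-case value of the least attainable $\mae_\delta/n$, as the optimal error rate tends to $\eta$. The maximum over $\eta$ is in brackets.}
\label{tab:results}
\end{table}

\section{Best-effort limits for randomized classifiers}\label{sec:mix}

We begin with the additive guarantee. Theorem~2 of \citet{KJWCM} states that the mixture $h_{\PF}$ maximizing $\sum_i\ln u_i(h)$ satisfies
\begin{equation}\label{eq:pf}
u_T(h_{\PF})\ge |T|/n\qquad\text{for every nonempty perfectly classifiable }T\subseteq\NN.
\end{equation}
Although \PF{} ignores $\GG$, this makes it worst-case optimal for linear groups, up to a single error.

\begin{restatable}{theorem}{thmplane}\label{thm:plane}
\textup{(a)} On every instance, $\mae_\delta(h_{\PF})\le n/4$.

\textup{(b)} For every $n$ divisible by $4$, there is a linear instance in $\R^2$ with two perfectly classifiable groups such that every mixture makes at least $n/4-1$ expected errors on one of them.
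\end{restatable}

Dimension two is the smallest in which this can happen. On the line, $\gmix_\delta$ is bounded away from $1/4$, as we show after Lemma~\ref{lem:stability}.

\subsection{From arbitrary groups to linear groups}

The following construction generalizes Example~\ref{ex:plane}.

\begin{definition}[Ladders and staircases]
Let $\Omega$ be a finite set with labels $y:\Omega\to\{\pm1\}$. Let $s_1,\dots,s_d:\Omega\to\{\pm1\}$, and put $s_0\equiv1$. The \emph{ladder} of height $K$ is the linear instance with one point for each $(\omega,t)\in\Omega\times[K]$. This point has \emph{level} $t$, label $y(\omega)$, and features
\[
x(\omega,t)=\bigl(9^{t}s_1(\omega),\ 9^{2t}s_2(\omega),\ \dots,\ 9^{dt}s_d(\omega)\bigr).
\]
A \emph{staircase} is a function $(\omega,t)\mapsto\sigma_{j(t)}s_{j(t)}(\omega)$, where $j:[K]\to\{0,\dots,d\}$ is nondecreasing and $\sigma_0,\dots,\sigma_d\in\{\pm1\}$.
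\end{definition}

\begin{restatable}{lemma}{lemladder}\label{lem:ladder}
On a ladder, every staircase is a linear classifier. Conversely, every linear classifier agrees with some staircase on all but at most $d$ levels.
\end{restatable}

On a tall ladder, then, combining the features linearly does little more than choosing one of the $\pm s_j$ at random. This lets us simulate an arbitrary instance by a linear one.

Call $F:(0,1]\times[0,1]\to\R$ a \emph{guarantee} if it is nondecreasing in its second argument. We say that $F$ is \emph{attainable} on an instance if some $h\in\Delta(\HH)$ satisfies
\[
u_g(h)\ge F\bigl(|g|/n,\ u_g(h^*_g)\bigr)\qquad\text{for all nonempty }g\in\GG.
\]
Both guarantees studied by \citet{KJWCM} have this form. Their bound for \PF{} is $F(\alpha,\beta)=\alpha\beta^2$, and the constraint in $\delta$-\BeFair$(cn)$ is $F(\alpha,\beta)=1-\delta(1-\beta)-c/\alpha$.

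\begin{restatable}{theorem}{thmtransfer}\label{thm:transfer}
A guarantee is attainable on all linear instances, in all dimensions, if and only if it is attainable on all instances with $\GG=2^\NN$.
\end{restatable}

\subsection{Dependence on the optimal error rate}

In Example~\ref{ex:plane}, no linear classifier is useful on the data as a whole. One might hope for a small additive error whenever the best linear classifier is reasonably accurate. The next result gives the exact trade-off. Let
\[
\pmix(\eta)=\min\Bigl\{\eta,\ \tfrac12\sqrt{\eta(1-\eta)}\Bigr\}.
\]

\begin{restatable}{theorem}{thmcurve}\label{thm:curve}
\textup{(a)} Every instance with optimal error rate $\eta$ has $\gmix_\delta\le\pmix(\eta)$.

\textup{(b)} For every $\eta\in[0,1/2]$, there is a sequence of linear instances, of unrestricted dimension, whose optimal error rates tend to $\eta$ and for which $\gmix_\delta\to\pmix(\eta)$.
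\end{restatable}

\paragraph{Interpreting the results:} The \ERM{} classifier trivially has $\mae_\delta\le\eta n$. By Theorem~\ref{thm:curve}, mixtures can improve on this in the worst case exactly when $\eta>1/5$. Neither linear groups nor a larger $\delta$ moves this threshold. These results do not conflict with the experiments of \citet{KJWCM}. They show that the small additive errors observed there rely on properties of the data, and cannot be explained by the linear separability of the groups alone.

\section{Best-effort limits for deterministic classifiers}\label{sec:det}

Theorem~\ref{thm:transfer} fails for single classifiers. The reason is that a linear group is itself a linear classifier. If the best constant prediction does very badly on a group, then that group or its best classifier must be well correlated with the labels on the whole data set. In that case \ERM{} makes few errors. Let
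\[
\pdet(\eta)=\min\bigl\{\eta,\ \tfrac34-\eta\bigr\}.
\]

\begin{restatable}{theorem}{thmdet}\label{thm:det}
\textup{(a)} On a linear instance with optimal error rate $\eta$, let $h$ be the \ERM{} classifier if $\eta\le3/8$, and the constant classifier that predicts a majority label otherwise. Then $\mae_\delta(h)\le\pdet(\eta)\,n\le3n/8$.

\textup{(b)} For every rational $\eta\in(0,1/2]$ and all integers $K>d\ge8$, there is a linear instance in $\R^d$ with optimal error rate in $[(1-d/K)\eta,\ \eta]$ and
\[
\gdet_\delta\ \ge\ \Bigl(1-\frac dK\Bigr)\Bigl(1-\frac1{\lfloor d/4\rfloor}\Bigr)\pdet(\eta).
\]
In particular, the supremum of $\gdet_\delta$ over linear instances of all dimensions is exactly $3/8$.
\end{restatable}

Part (b) needs more than Lemma~\ref{lem:ladder}. A single linear classifier can imitate a mixture by changing its behavior from level to level, and mixtures can achieve $1/4$. To defeat this, the group must change its behavior at the same levels. We choose the sign patterns so that $s_{j+2}=y\,s_j$. Shifting the indices of a staircase by two then turns a classifier into a group that captures its errors, and shifting once more gives a perfect classifier for that group.

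\paragraph{Interpreting the results:} In unrestricted dimension, the optimal worst-case guarantee for one linear classifier is obtained by choosing between \ERM{} and a constant. No search over groups is needed. Randomization improves the worst case exactly when $1/5<\eta<1/2$.

\section{Best-effort limits with bounded precision}\label{sec:bits}

Let $\Gamma_\delta(d,B)$ be the supremum of $\gmix_\delta$ over linear instances in $\R^d$, of any size, whose features are integers of absolute value at most $2^B$. With bounded precision, linear groups are strictly easier than arbitrary ones. The advantage is polynomially small in $B$.

\begin{restatable}{theorem}{thmbits}\label{thm:bits}
There are absolute constants $c,C>0$ such that, for all $d\ge4$, $B\ge1$ and $\delta\ge1$,
\[
\frac14-\frac{C}{B^4}\ \le\ \Gamma_\delta(d,B)\ \le\ \frac14-\frac{c}{d^4(B+\log d)^4}.
\]
\end{restatable}

The exponent $4$ is the product of two exponents $2$. In fixed dimension, the product of two linear classifiers is approximated on the data by a combination of linear classifiers of total weight $O(B^2)$. On a nearly worst-case instance, this gives the learner an advantage $\rho=\Omega(B^{-2})$ over random guessing. Such an advantage lowers the additive error by $\Omega(\rho^2)$.

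The lower bound must match both steps. We construct an instance in $\R^4$ that is covered evenly by $m=\Theta(B^2)$ perfectly classifiable linear groups, each of relative size $\frac12+\frac1{2m}$. We then show that no linear classifier has an overall accuracy that exceeds this value by more than $1/m^2$.

\section{Conclusions}

We have determined the worst-case best-effort guarantees of linear classifiers on linear groups. For mixtures the additive error is a quarter of the data, as it is for arbitrary groups. For a single classifier it is three eighths. Better worst-case constants require assumptions on the data or predictors outside $\Delta(\HH)$.

Several questions about small dimensions remain. We do not know whether $3/8$ is approached in some fixed dimension, or what the deterministic constant is in the plane. The exponent in Theorem~\ref{thm:bits} is open for $d=2$ and $d=3$, as is the right dependence on $d$. It would also be useful to know how the constant falls from $3/8$ to $1/4$ as the number of classifiers in the mixture grows.

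\appendix

\section{Omitted proofs for randomized classifiers}

Throughout the Appendix, $\av{f}=\frac1n\sum_{i\in\NN}f(i)$, and products of functions on $\NN$ are taken pointwise. The \emph{mass} of a subset of a finite set is its relative size.

We start with the description of linear classifiers on a ladder.
\lemladder*
\begin{proof}
Take coefficients $\theta_0,\dots,\theta_d$, not all zero. For each $j$ with $\theta_j\ne0$, consider the line $\ell_j(t)=\log_9|\theta_j|+jt$ for real $t$. On level $t$, the $j$-th term of $\theta_0+\theta\cdot x$ has absolute value $9^{\ell_j(t)}$. The upper envelope $\max_j\ell_j$ is convex and has at most $d$ breakpoints. Its right slope $j(t)$ is nondecreasing in $t$.

Call a level $t$ \emph{regular} if $(t-\frac12,t+\frac12)$ contains no breakpoint. All but at most $d$ levels are regular. For regular $t$, the line of index $j=j(t)$ is maximal on $[t-\frac12,t+\frac12]$. Comparing with another line $\ell_k$ at the two endpoints gives $\ell_k(t)\le\ell_j(t)-|k-j|/2$. Hence
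\[
\sum_{k\ne j}9^{\ell_k(t)}<9^{\ell_j(t)}\cdot2\sum_{r\ge1}3^{-r}=9^{\ell_j(t)}.
\]
So the classifier equals $\sgn(\theta_j)s_j$ on this level. This proves the second claim.

For the first claim, let a staircase use the indices $j_1<\dots<j_r$. Set all other coefficients to zero, and give $\theta_{j_a}$ the sign $\sigma_{j_a}$. Choose the absolute values successively so that $\ell_{j_a}$ and $\ell_{j_{a+1}}$ cross at the half-integer where the staircase moves from $j_a$ to $j_{a+1}$. These crossings occur in increasing order, so they are exactly the breakpoints of the envelope. Every level is then regular, and the classifier equals the staircase.
\end{proof}

Next we recall the planar bound.
\thmplane*
\begin{proof}
(a) Let $T$ be the set of points of $g$ on which $h_g^*$ is correct. Then $\err_g(h_g^*)=|g\setminus T|$, and \eqref{eq:pf} gives
\[
\err_g(h_{\PF})-\err_g(h_g^*)\le\err_T(h_{\PF})\le|T|\,(1-|T|/n)\le n/4.
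\]

(b) Example~\ref{ex:plane} with $K=n/4$ is the ladder over $\Omega=\{\pm1\}^2$ in which $s_1,s_2$ are the coordinates and $y=s_1s_2$. A staircase makes two errors on every level. A linear classifier makes at least one error on every level, because the two positive points and the two negative points have the same midpoint. By Lemma~\ref{lem:ladder}, every linear classifier makes at least $2K-2=n/2-2$ errors, and so does every mixture. At least half of these errors fall in one of the groups $\{x_1>0\}$ and $\{x_1<0\}$. The classifiers $\sgn x_2$ and $-\sgn x_2$, respectively, are perfect on these groups.
\end{proof}

The next lemma is the simulation behind Theorems~\ref{thm:transfer} and~\ref{thm:curve}(b).

\begin{lemma}\label{lem:lift}
Given $(\NN,\HH)$, let $d=|\HH|+2^n$. For every $K$, there is a linear instance in $\R^d$ whose points are partitioned into equally large sets $P_i$, $i\in\NN$, with the following properties.
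\begin{enumerate}
\item[\textup{(i)}] For every $g\subseteq\NN$, the set $\tilde g=\bigcup_{i\in g}P_i$ is a linear group.
\item[\textup{(ii)}] For every $h\in\HH$, some linear classifier $\tilde h$ has $u_{P_i}(\tilde h)=u_i(h)$ for all $i$.
\item[\textup{(iii)}] For every mixture $\tilde h$ of linear classifiers, some $h\in\Delta(\HH)$ has $|u_{P_i}(\tilde h)-u_i(h)|\le d/K$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega=\NN\times\{\pm1\}$, where $(i,b)$ has label $b$. Take the ladder of height $K$ with the following sign patterns, in any order:
\[
s_h(i,b)=b\,(2u_i(h)-1)\quad(h\in\HH),\qquad s_g(i,b)=2\cdot\one[i\in g]-1\quad(g\subseteq\NN).
\]
Let $P_i$ consist of the $2K$ points with first coordinate $i$. The signs of single features give (i) and (ii).

By averaging, it suffices to prove (iii) for one linear classifier. On all but $d$ levels, it equals some $\pm s_j$. Consider the two points of $P_i$ on such a level. If $s_j=s_h$, the accuracy on them is $u_i(\pm h)$. Otherwise the prediction does not depend on $b$, and the accuracy is $1/2$. This is also the utility of $i$ under an even mixture of any classifier and its complement. In both cases one element of $\Delta(\HH)$ reproduces the accuracies for all $i$. Assign arbitrary elements of $\Delta(\HH)$ to the remaining levels, and average over the levels.
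\end{proof}

\thmtransfer*
\begin{proof}
The ``if'' direction is immediate. For the converse, fix $(\NN,\HH)$ and apply Lemma~\ref{lem:lift}. Let $\tilde h$ attain $F$ on the resulting linear instance, and let $h_K\in\Delta(\HH)$ be given by (iii). For nonempty $g\subseteq\NN$, the linear group $\tilde g$ has mass $|g|/n$. By (ii), its optimal accuracy is at least $u_g(h_g^*)$. Since $F$ is nondecreasing in its second argument,
\[
u_g(h_K)\ge u_{\tilde g}(\tilde h)-d/K\ge F\bigl(|g|/n,\ u_g(h_g^*)\bigr)-d/K.
\]
The dimension $d$ does not depend on $K$, and $\Delta(\HH)$ is compact. Any limit point of $(h_K)$ attains $F$.
\end{proof}

The upper bounds use the dual of the \BeFair{} feasibility problem. Let $V=\gmix_1$. By the minimax theorem for finite games, there is a random pair $(g,h')\in\GG\times\HH$ such that
\begin{equation}\label{eq:minimax}
V=\frac1n\min_{h\in\HH}\E\bigl[\err_g(h)-\err_g(h')\bigr].
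\end{equation}
Define two functions on $\NN$ and one number by
\[
w=\E[\one_g],\qquad r=\E[\one_g\,yh'],\qquad\rho=\max_{h\in\HH}\av{wyh}.
\]
Here $|r|\le w\le1$, and $\rho\ge0$ by closure under complement. Since $\err_g(h)=\frac n2\av{\one_g(1-yh)}$,
\begin{equation}\label{eq:dual}
2V=\av r-\rho.
\end{equation}
Also $\rho\ge\E\av{wyh'}$, so $2V\le\av{\E[(\one_g-w)yh']}\le\av{\E|\one_g-w|}=2\av{w(1-w)}$. That is,
\begin{equation}\label{eq:variance}
V\le\av{w(1-w)}=\tfrac14-\av{(w-\tfrac12)^2}.
\end{equation}

\thmcurve*
\begin{proof}
The case $\eta=0$ is trivial. For $\eta>0$, put $a_*=\frac12\sqrt{(1-\eta)/\eta}\ge\frac12$. Then
\begin{equation}\label{eq:astar}
\pmix(\eta)=\eta\min\{1,a_*\},\qquad \eta a_*^2=\frac{1-\eta}4,\qquad \eta a_*\le\frac{1-\eta}2.
\end{equation}

(a) Let $A$ be the error set of \ERM, and let $a\le1$ be the mean of $w$ on $A$. Using \ERM{} in \eqref{eq:minimax} gives $V\le\eta a$, which proves the claim if $a\le a_*$. If $a>a_*\ge\frac12$, then \eqref{eq:variance} and concavity give
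\[
V\le\eta a(1-a)+\frac{1-\eta}4\le\eta a_*(1-a_*)+\frac{1-\eta}4=\eta a_*=\pmix(\eta).
\]

(b) By continuity of $\pmix$, we may assume that $\eta$ is rational. Choose a rational $a\in[\frac12,\min\{1,a_*\}]$, and choose $n$ so that $\eta n$, $a\eta n$ and $(1-\eta)n/2$ are integers. Fix $A\subseteq\NN$ of mass $\eta$. The groups are the sets that contain a fraction $a$ of $A$ and half of $\NN\setminus A$. The class $\HH$ consists of a classifier $h_0$ that errs exactly on $A$, a classifier $h_g$ that is correct exactly on $g$ for each group $g$, and their complements.

A uniformly random group contains each point of $A$ with probability $a$, and each other point with probability $1/2$. The errors, divided by $n$, are therefore as follows.
\[
\begin{array}{c|c|c}
 & \text{on }\NN & \text{on a random group, in expectation}\\\hline
h_0 & \eta & \eta a\\
-h_0 & 1-\eta & (1-\eta)/2\\
h_g & \eta(1-a)+(1-\eta)/2 & \eta a(1-a)+(1-\eta)/4\\
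-h_g & \eta a+(1-\eta)/2 & \eta a^2+(1-\eta)/4
\end{array}
\]
By \eqref{eq:astar} and $\frac12\le a\le a_*$, every entry in the first column is at least $\eta$, and every entry in the second is at least $\eta a$. So the optimal error rate is $\eta$, and every mixture makes at least $\eta an$ errors on some perfectly classifiable group.

Lemma~\ref{lem:lift} turns this into a linear instance with optimal error rate within $d/K$ of $\eta$. The lifted groups are still perfectly classifiable, so $\gmix_\delta\ge\eta a-d/K$. Let $K\to\infty$ and then $a\to\min\{1,a_*\}$. Part (a) gives the matching upper bound.
\end{proof}

\section{Omitted proofs for deterministic classifiers}

\thmdet*
\begin{proof}
(a) \ERM{} makes only $\eta n$ errors in total, so its $\mae_\delta$ is at most $\eta n$. Now let $b\in\{\pm1\}$ be a majority label, so that $b\av y\ge0$. Every linear classifier $f$ satisfies $|\av{yf}|\le1-2\eta$. For a group $g=\{f=1\}$ and any $h'\in\HH$,
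\begin{align*}
\frac{\err_g(b)-\err_g(h')}n&=\tfrac14\av{y(1+f)(h'-b)}
=\tfrac14\bigl(\av{yh'}-b\av{yf}+\av{yfh'}-b\av y\bigr)\\
&\le\tfrac14\bigl(2(1-2\eta)+1\bigr)=\tfrac34-\eta.
\end{align*}

(b) \emph{The instance.} Let $\kappa=\min\{\eta,\frac14\}$. Let $\Omega$ have equally many positive and negative points, with $|\Omega|$ chosen so that the following sets exist.
\begin{itemize}
\item The set $\{s_1=-1\}$ consists of positive points of mass $\kappa$ and negative points of mass $\eta-\kappa$.
\item The set $\{s_2=-1\}$ consists of negative points of mass $\kappa$ and positive points of mass $\eta-\kappa$.
\end{itemize}
Define $s_{j+2}=y\,s_j$ for $j\ge1$, and take the ladder of height $K$ on $s_1,\dots,s_d$.

The sequence $(s_j)_{j\ge1}$ has period four. As classifiers on $\Omega$, its first four members have error rates
\[
\tfrac12+(2\kappa-\eta),\qquad\tfrac12-(2\kappa-\eta),\qquad\eta,\qquad\eta.
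\]
Since $0\le2\kappa-\eta\le\frac12-\eta$, every $\pm s_j$ has error rate at least $\eta$. The same holds for the constants $\pm s_0$. Lemma~\ref{lem:ladder} now gives the stated range for the optimal error rate.

We also need one fact about the constants. The constant $1$ errs on a subset of $\{s_1=1\}$ of mass
\begin{equation}\label{eq:constant}
\tfrac12-\eta+\kappa=\min\{\tfrac12,\tfrac34-\eta\}\ge\pdet(\eta).
\end{equation}
The constant $-1$ errs on a subset of $\{s_2=1\}$ of the same mass.

\emph{The group.} Fix a linear classifier $h$. It agrees with a staircase $\sigma_{j(t)}s_{j(t)}$ on a set $\mathcal T$ of at least $K-d$ levels. The set $\{1,\dots,d\}$ contains $\lfloor d/4\rfloor$ disjoint blocks of four consecutive indices. For one of them, say $\{J,\dots,J+3\}$, the index $j(t)$ lies in the block for at most a fraction $1/\lfloor d/4\rfloor$ of $t\in\mathcal T$. Call the other levels in $\mathcal T$ \emph{kept}. There are at least $(K-d)(1-1/\lfloor d/4\rfloor)>0$ of them.

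On a kept level with index $j=j(t)$, define
\[
f=\begin{cases}
s_1&\text{if }j=0\text{ and }\sigma_0=1,\\
s_2&\text{if }j=0\text{ and }\sigma_0=-1,\\
-\sigma_j\,s_{j+2}&\text{if }1\le j\le J-1,\\
-\sigma_j\,s_{j-2}&\text{if }J+4\le j\le d.
\end{cases}
\]
On every other level, use the same function of $\omega$ as on the nearest kept level, breaking ties downwards.

Only one of the first two cases can occur, and it uses an index in $\{1,2\}$. The third case uses indices in $[3,J+1]$, and the fourth uses indices in $[J+2,d-2]$. Since $1\le J\le d-3$, the new index is a strictly increasing function of $j$ with values in $[1,d-2]$. In particular, each new index carries a single sign, and $f$ is a staircase. Raising all of its indices by two shows that $yf$ is a staircase too. By Lemma~\ref{lem:ladder}, $g=\{f=1\}$ is a linear group and $yf$ is a linear classifier. This classifier is perfect on $g$.

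\emph{The errors.} On a kept level with $j\ge1$, we have $f=-\sigma_j\,y\,s_j=-yh$. So $g$ contains all the errors of $h$ on that level, and these form a fraction at least $\eta\ge\pdet(\eta)$ of the level. On a kept level with $j=0$, the errors of $h$ inside $g$ form a fraction at least $\pdet(\eta)$, by \eqref{eq:constant}. Summing over the kept levels proves the bound.

For the last claim, take $\eta=3/8$ and $K=d^2$, and let $d\to\infty$.
\end{proof}

\section{Omitted proofs for bounded precision}

We recall the statement, and prove its two bounds in turn.
\thmbits*

Both bounds use the following lemma. Three positive numbers \emph{form a triangle} if each is less than the sum of the other two.

\begin{lemma}\label{lem:triangle}
\textup{(i)} If $a,b,v$ are nonzero reals and none of the numbers $\pm a\pm b+v$ is zero, then
\[
\sum_{\sigma,\tau\in\{\pm1\}}\sigma\tau\,\sgn(\sigma a+\tau b+v)=-2\sgn(abv)\cdot\one\bigl[\,|a|,|b|,|v|\text{ form a triangle}\,\bigr].
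\]
\textup{(ii)} The region $\mathcal A=\{(s,t)\in\R^2: e^s,e^t,1\text{ form a triangle}\}$ has area $\pi^2/2$.
\end{lemma}
\begin{proof}
(i) Both sides are odd in each of $a,b,v$, so we may assume $a,b>0>v$. The left side is then $\sgn(a+b-|v|)-\sgn(|a-b|-|v|)$. This equals $2$ if $|a-b|<|v|<a+b$, and $0$ otherwise.

(ii) For $s\ne0$, the vertical section of $\mathcal A$ has length
\[
\ln\frac{e^s+1}{|e^s-1|}=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|s|}}k.
\]
Integrating over $s$ gives $4\sum_{k\ge1\text{ odd}}k^{-2}=\pi^2/2$.
\end{proof}

\subsection{The upper bound}

The \emph{weight} of a linear combination $\sum_{h\in\HH}c_hh$ is $\sum_h|c_h|$.

\begin{lemma}\label{lem:stability}
Suppose that on a linear instance, for all $g\in\GG$ and $h'\in\HH$, the function $\one_gh'$ is within $1/8$, at every data point, of a combination of weight at most $W$. Then
\[
\gmix_1\le\frac14-\frac1{(16W+12)^2}.
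\]
\end{lemma}
\begin{proof}
We use the notation of \eqref{eq:minimax}--\eqref{eq:variance}. Since $0\le V\le\frac14$, we can write $V=\frac14-\eps^2$ with $0\le\eps\le\frac12$. By \eqref{eq:variance} and Cauchy--Schwarz, $\av{|w-\frac12|}\le\eps$. Then \eqref{eq:dual} gives
\[
\rho\le\av w-2V\le\eps+2\eps^2\le2\eps,
\qquad
\av{wr}\ge\tfrac12\av r-\eps\ge V-\eps\ge\tfrac14-\tfrac32\eps.
\]
Every $h\in\HH$ has $|\av{wyh}|\le\rho$. The hypothesis therefore gives $\av{wy\one_gh'}\le W\rho+\frac18$ for every pair $(g,h')$. Taking expectations, $\av{wr}\le W\rho+\frac18$. Hence $\frac14-\frac32\eps\le2W\eps+\frac18$, that is, $\eps\ge1/(16W+12)$.
\end{proof}

If $g=\{f=1\}$ with $f\in\HH$, then $\one_gh'=(h'+fh')/2$. So it suffices to approximate products $fh'$ of two linear classifiers. On the line, $fh'$ has at most two sign changes, and is a signed sum of at most three linear classifiers. Thus $W=2$ works, and $\gmix_\delta\le\frac14-44^{-2}$ when $d=1$.

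\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bits}]
Let $f\in\HH$. The system $f(i)(\theta_0+\theta\cdot x_i)\ge1$, $i\in\NN$, is feasible and has integer coefficients. It therefore has a solution in which some coordinates are zero and the others solve a nonsingular square subsystem with equality. By Cramer's rule, each coordinate is at most $(d+1)!\,2^{Bd}$ in absolute value. So $f=\sgn A$ for an affine function $A$ with
\[
1\le|A(x_i)|\le e^L\quad\text{for all }i,\qquad\text{where }L=O\bigl(d(B+\log d)\bigr).
\]
Write $h'=\sgn A'$ in the same way.

Fix an absolute constant $c_0$ such that $[-c_0,c_0]^2$ contains at least $3/4$ of the area of $\mathcal A$. Put $I=[-c_0,L+c_0]$ and
\[
\Psi(x)=\frac1{\pi^2}\iint_{I\times I}\ \sum_{\sigma,\tau\in\{\pm1\}}\sigma\tau\,\sgn\bigl(\sigma e^{-s}A(x)+\tau e^{-t}A'(x)-1\bigr)\,ds\,dt.
\]
For almost all $(s,t)$, each sign in the integrand is a member of the finite class $\HH$. So on the data, $\Psi$ is a combination of weight at most $4(L+2c_0)^2/\pi^2$. By Lemma~\ref{lem:triangle}(i),
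\[
\Psi(x_i)=f(i)h'(i)\cdot\frac2{\pi^2}\,\mathrm{area}\bigl\{(s,t)\in I^2:\ (\ln|A(x_i)|-s,\ \ln|A'(x_i)|-t)\in\mathcal A\bigr\}.
\]
Both logarithms lie in $[0,L]$. By Lemma~\ref{lem:triangle}(ii) and the choice of $c_0$, the factor multiplying $f(i)h'(i)$ lies in $[\frac34,1]$. Thus $(h'+\Psi)/2$ is within $1/8$ of $\one_gh'$ for $g=\{f=1\}$. Lemma~\ref{lem:stability} applies with $W=O(d^2(B+\log d)^2)$.
\end{proof}

\subsection{The lower bound}

By increasing $C$, we may assume that $B$ exceeds a sufficiently large absolute constant. Put $L=B/9$ and $Q=\lceil e^{2L}\rceil$, and let $m$ be the largest odd integer with $m\le L^2/5$. We first build a distribution on labeled points of $\R^4$, and then discretize it.

The \emph{sites} are the $2m$ integers $z=Qj+\tau$ with $j\in[m]$ and $\tau\in\{\pm1\}$. They form $m$ widely separated \emph{pairs}. Give the site $z=Qj+\tau$ the sign $\chi_z=(-1)^j\tau$, so that the two sites of a pair have opposite signs. Independently draw a uniform site $z$, a uniform label $y\in\{\pm1\}$, and numbers $S,T$ with $\ln S$ and $\ln T$ uniform on $[0,L]$. The feature vector is
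\begin{equation}\label{eq:features}
x=\chi_z\cdot(yS,\ ySz,\ T,\ Tz).
\end{equation}

\begin{lemma}\label{lem:cover}
There are $m$ halfspaces $g_1,\dots,g_m$ such that, among the labeled points \eqref{eq:features} with $S,T>0$, each $g_k$ is perfectly classified by a linear classifier and each point lies in exactly $(m+1)/2$ of the $g_k$.
\end{lemma}
\begin{proof}
For $k\in[m]$, let
\[
f_k(x)=(-1)^k\sgn(x_4-Qk\,x_3),\qquad h_k(x)=(-1)^k\sgn(x_2-Qk\,x_1),\qquad g_k=\{f_k=1\}.
\]
At the point \eqref{eq:features}, $f_k=(-1)^k\chi_z\sgn(z-Qk)$ and $h_k=yf_k$. So $h_k$ is perfect on $g_k$. For $z=Qj+\tau$,
\[
\sum_{k=1}^mf_k=1+\tau\Bigl(\sum_{k<j}(-1)^{j+k}-\sum_{k>j}(-1)^{j+k}\Bigr).
\]
Read outwards from $j$, both sums alternate starting with $-1$. Their lengths $j-1$ and $m-j$ have the same parity, because $m$ is odd. So the two sums are equal, and $\sum_kf_k=1$.
\end{proof}

Each $h_k$ has correlation $1/m$ with the label. The main step is to show that no linear classifier does much better.

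\begin{lemma}\label{lem:correlation}
Let $h=\sgn(\theta_0+\theta\cdot x)$, and put $p(z)=\theta_1+\theta_2z$ and $q(z)=\theta_3+\theta_4z$. Suppose that $\theta_0\ne0$ and that neither $p$ nor $q$ vanishes at a site. Then
\[
\E[yh]\le\frac1m+\frac1{m^2}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a further independent uniform sign, and define a random affine function of $z$ by
\[
\ell(z)=Sp(z)+yTq(z)+\xi\theta_0.
\]
Almost surely, $\ell$ vanishes at no site. When $\xi=y\chi_z$, we have $yh=\chi_z\sgn\ell(z)$. Since $2\cdot\one[\xi=y\chi_z]=1+y\xi\chi_z$,
\begin{equation}\label{eq:split}
\E[yh]=\E[\chi_z\sgn\ell(z)]+\E[D_z],\qquad\text{where }D_z=\E[\,y\xi\sgn\ell(z)\mid z\,].
\end{equation}

\emph{Two general bounds.} Say that $\ell$ \emph{splits} a pair if it has opposite signs at its two sites. An affine function splits at most one pair, and a pair that is not split contributes zero to $\sum_z\chi_z\sgn\ell(z)$. If $P$ is the probability that $\ell$ splits some pair, then
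\begin{equation}\label{eq:main}
\E[\chi_z\sgn\ell(z)]\le P/m.
\end{equation}
Next, apply Lemma~\ref{lem:triangle}(i) to the average over $y$ and $\xi$. This gives
\begin{equation}\label{eq:Dz}
|D_z|\le\tfrac12\Pr\bigl[\,S|p(z)|,\ T|q(z)|,\ |\theta_0|\text{ form a triangle}\,\bigr]\le\frac{\pi^2}{4L^2}\le\frac1{2m}.
\end{equation}
The middle inequality uses Lemma~\ref{lem:triangle}(ii): the logarithms of $S|p(z)/\theta_0|$ and $T|q(z)/\theta_0|$ are jointly uniform on a square of area $L^2$.

If $P\le\frac12$, then \eqref{eq:split}--\eqref{eq:Dz} give $\E[yh]\le1/m$. Assume from now on that $P>\frac12$, and let $\mu=\max\{|\theta_2|,|\theta_4|\}$. Then $\mu>0$. We show that $\theta_0$ is small, and deduce that most $D_z$ are negligible.

\emph{The intercept is small.} For every real $a$, every $\lambda>0$ and every interval $I$,
\begin{equation}\label{eq:anti}
\Pr\bigl[Sa\in I\text{ and }|Sa|\ge\lambda\bigr]\le|I|/\lambda.
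\end{equation}
This is trivial for $a=0$. Otherwise it holds because the density of $Sa$ at $u$ is at most $1/(L|u|)\le1/|u|$. The same bound holds for $T$.

The slope of $\ell$ is at most $R=2e^L\mu$ in absolute value. If $\ell$ splits the $j$-th pair, it has a root within distance $1$ of $Qj$, so $|\ell(Qj)|\le R$. As $P>\frac12$, some $j$ satisfies
\[
\Pr\bigl[|\ell(Qj)|\le R\bigr]>\frac1{2m}.
\]
We claim that this probability is at most $12R/|\theta_0|$. This is trivial if $R>|\theta_0|/3$. Otherwise, $|\ell(Qj)|\le R$ forces one of the terms $Sp(Qj)$ and $Tq(Qj)$ to have absolute value at least $|\theta_0|/3$. Given the other random variables, it also confines that term to an interval of length $2R$. By \eqref{eq:anti}, each of these two possibilities has probability at most $6R/|\theta_0|$. This proves the claim, and so
\[
|\theta_0|<24mR=48\,m\,e^L\mu.
\]

\emph{Most $D_z$ are negligible.} Suppose that $|\theta_2|=\mu$. The case $|\theta_4|=\mu$ is the same, with $(q,T)$ in place of $(p,S)$. Different pairs are at distance at least $Q-2\ge Q/2$. So the sites at distance less than $Q/4$ from the root of $p$ all belong to one pair, and every other site has $|p(z)|\ge\mu Q/4$.

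At such a site, the triangle event in \eqref{eq:Dz} requires $S|p(z)|$ to be within $|\theta_0|$ of $T|q(z)|$. Condition on $T$ and apply \eqref{eq:anti} with $\lambda=\mu Q/4$. For large $L$, this gives
\[
|D_z|\le\frac12\cdot\frac{2|\theta_0|}{\mu Q/4}\le192\,m\,e^{-L}\le\frac1{2m^2}.
\]
The exceptional pair has probability $1/m$, and on it we use \eqref{eq:Dz}. Hence
\[
\E[D_z]\le\frac1m\cdot\frac1{2m}+\frac1{2m^2}=\frac1{m^2}.
\]
Together with \eqref{eq:split} and \eqref{eq:main}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bits}]
Write $S=e^{LU}$ with $U$ uniform on $(0,1]$, and put
\[
S'=\frac1Q\Bigl\lceil Q\,e^{L\lceil QU\rceil/Q}\Bigr\rceil.
\]
Then $S'$ is uniform on a list of $Q$ values, and $0\le\ln S'-\ln S\le(L+1)/Q$. Since $\ln S$ has density $1/L$, the probabilities that $S$ and $S'$ lie in any given half-line differ by at most $2/Q$. Define $T'$ from $T$ in the same way.

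Let the data set consist of the $n=4mQ^2$ equally likely outcomes of \eqref{eq:features} with $S',T'$ in place of $S,T$. Multiplying all features by $Q$ changes neither $\HH$ nor $\GG$. For large $L$, it makes the features integers of absolute value at most $(Qe^L+1)(Qm+1)\le e^{6L}\le2^B$. For $d>4$, append zero coordinates.

Each linear classifier on this finite set is induced by an open set of coefficient vectors. We may therefore choose coefficients that satisfy the hypotheses of Lemma~\ref{lem:correlation}. With the other variables fixed, the error event $y(\theta_0+\theta\cdot x)<0$ is a half-line in $S$, and likewise in $T$. Replacing $S$ by $S'$ and then $T$ by $T'$ thus changes the error probability by at most $4/Q\le1/(2m^2)$. It follows that every linear classifier, and hence every mixture $h$, satisfies
\[
\err_\NN(h)\ge\frac n2\Bigl(1-\frac1m-\frac2{m^2}\Bigr).
\]
By Lemma~\ref{lem:cover},
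\[
\max_k\ \err_{g_k}(h)\ \ge\ \frac{m+1}{2m}\,\err_\NN(h)\ \ge\ \frac n4\Bigl(1-\frac3{m^2}-\frac2{m^3}\Bigr)\ \ge\ n\Bigl(\frac14-\frac1{m^2}\Bigr).
\]
Each $g_k$ is perfectly classifiable, so $\gmix_\delta\ge\frac14-m^{-2}$ for every $\delta\ge1$. Since $m=\Theta(B^2)$, the bound follows.
\end{proof}

\end{document}
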